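# Multiplier-free hierarchy relaxations for robust equilibrium constrained polynomial problems with arbitrary compact uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study polynomial programs on a box with a variational inequality constraint, where the constraint functions depend affinely on parameters in arbitrary compact uncertainty sets. Chuong, Yu, Eberhard, Li and Liu proved convergence of bounded degree relaxations for polytope uncertainty, convex lower-level sets and the Mangasarian–Fromovitz constraint qualification (MFCQ), using one new polynomial variable for each pair of a lower-level constraint and a vertex. We construct two other bounded degree hierarchies. The first keeps convexity and MFCQ, uses only the original variables, and converges for all compact uncertainty sets. The second needs neither convexity nor a constraint qualification, and its limit is the lower semicontinuous envelope of the optimal value as a function of the coefficients. For semialgebraic uncertainty sets this limit is generically the optimal value itself. With suitable kernels, both hierarchies approach their limits at the rate $O(k^{-\vartheta})$ under a Hölder bound of order $\vartheta\in(0,1]$. For the second hierarchy this rate is sharp whenever $1/\vartheta$ is an integer. For polyhedral uncertainty, and fixed dimension and degree, the size of each relaxation is linear in the size of any extended formulation of the uncertainty sets.

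**Keywords** Global optimization · Robust optimization · Equilibrium constraint · Bounded degree hierarchy · Convergence rate

## 1 Introduction

In a mathematical program with equilibrium constraints, one group of variables must solve a variational inequality parametrized by another group. Such programs describe leader–follower decisions in markets and networks [19]. When the data are uncertain, robust optimization [3] requires the constraints to hold in every scenario. The scenarios then enter the equilibrium condition twice: they restrict both the equilibrium and the alternatives against which it is tested.

**Uncertain constraint functions.** Write $w:=(x,y)\in\mathbb R^n\times\mathbb R^m$, $N:=n+m$ and $Q_M:=[-1,1]^M$. Let $f,f_j,f_{i,j},g_j,g_{i,j}$ be polynomials on $\mathbb R^N$ and let $\Gamma:\mathbb R^N\to\mathbb R^m$ be a polynomial mapping. Put
$$F_j(w,u):=f_j(w)+\sum_{i=1}^l u_if_{i,j}(w),\quad j=1,\dots,s_1,$$
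$$G_j(x,z,v):=g_j(x,z)+\sum_{i=1}^r v_ig_{i,j}(x,z),\quad j=1,\dots,s_2.$$
The vectors $u$ and $v$ range over nonempty *compact* sets $U\subset\mathbb R^l$ and $V\subset\mathbb R^r$, which need not be convex or semialgebraic.

**Robust equilibrium constrained polynomial programs.** With $Z(x):=\{z\in\mathbb R^m\mid G_j(x,z,v)\le0\ \forall j,\ \forall v\in V\}$, we consider
$$\min_{w\in Q_N}\big\{f(w)\mid F_j(w,u)\le0\ \forall j,\ \forall u\in U,\ \ y\in Z(x),\ \ \langle\Gamma(w),z-y\rangle\ge0\ \forall z\in Z(x)\big\}.\tag{REP}$$
Its feasible set is denoted by $K$ and its infimum by $\mathrm{val(REP)}$. The box costs no generality if the feasible set is bounded or $f$ is coercive. One scales the feasible set, or the sublevel set of $f$ at a feasible point, into $Q_N$. The sets $Z(x)$ may be unbounded.

Chuong, Yu, Eberhard, Li and Liu [8, Theorems 3.2 and 3.4] treat these two cases, building on the bounded degree hierarchies of [7, 17]. They assume that $U$ and $V$ are polytopes given by their vertices, that every $Z(x)$ is convex, that MFCQ holds, and that the constraints generate $\mathbb R[w]$. They prove convergence without a rate. If $V$ has $r_1$ vertices, their certificates involve $r_1s_2+1$ multiplier variables besides $w$. They point out the cost of these variables, and that their schemes do not in general return a solution.

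General degree bounds can be applied to the lifted feasible set of [8]. If $L$ is its Łojasiewicz exponent, the linear programming certificates of Heijmans-Kuryatnikova, Vera and Zuluaga [11, Theorem 8] have error $O(k^{-1/(2L)})$ in degree $k$. Schmüdgen certificates have the smaller error $O(k^{-2}\log^2k)$ [5, Theorem 2.6], but their semidefinite blocks grow with $k$. Both routes retain the multiplier variables and the convexity and regularity hypotheses. For problems without uncertainty, Jiao, Lee and Pham [14] allow nonconvex $Z(x)$ through an iterated limit of semidefinite schemes. Multipliers can also be eliminated when Lagrange multiplier expressions are available [21].

In this paper we obtain the following results for feasible instances of (REP).

- Under convexity and MFCQ, a bounded degree hierarchy *in the variables $w$ alone* converges for all compact $U,V$, and its dual solutions approach the solution set (Theorem 3.2). Its gap to a penalty problem has an explicit bound that depends on $U,V$ only through boxes containing them. In the setting of [8, Theorem 3.2], it yields linear programs with error $O(k^{-1/L})$, twice the exponent obtained from [11].
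- Without convexity or MFCQ, a hierarchy with $m+1$ additional variables converges to the lower semicontinuous envelope of the optimal value (Theorem 3.4). This gives a necessary and sufficient condition for convergence to $\mathrm{val(REP)}$. No lower bounds that are continuous in the coefficients have a larger limit. The rate is sharp for Hölder orders $1,\frac12,\frac13,\dots$ (Example 3.6).

Several ingredients come from earlier work. Conic treatment of affine uncertainty is standard [3]; see [16, 22] for polynomial problems. Integrating a certificate over a quantified variable follows Hu, Klep and Nie [12], whose quantifier set does not depend on the decision. Testing only strictly feasible lower-level points is a known relaxation in generalized semi-infinite programming [10, 20]. Testing equilibria against vector fields or deviation maps appears in [2, 23], and polynomial feasible extensions are discussed in [13]. Positive polynomial kernels are used for degree bounds in [18].

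Section 2 characterizes feasibility and constructs the cones we need. Section 3 contains the hierarchies and the convergence theorems. Section 4 treats polyhedral and ellipsoidal uncertainty, and Section 5 concludes.

## 2 Preliminaries and characterizations of feasibility

We write $\operatorname{cone}E$ for the convex cone generated by a set $E$. As in [1], $\mathbf{SOS}_d$, $\mathbf{SDSOS}_d$ and $\mathbf{DSOS}_d$ consist of the polynomials in $w$ of degree at most $d$ that are nonnegative combinations of squares of, respectively, polynomials, binomials, and sums or differences of two monomials. For a bounded family $\mathcal F$ of polynomials $g=\sum_\alpha g_\alpha\xi^\alpha$ of bounded degree, put
$$\|\mathcal F\|:=\sum_\alpha\sup_{g\in\mathcal F}|g_\alpha|,\qquad \|g\|:=\|\{g\}\|.$$
The symbol $\nabla G_j$ denotes the gradient in $z$, and $G_j(w,v):=G_j(x,y,v)$. We also set
$$\psi(w,z):=\langle\Gamma(w),z-y\rangle,\qquad Z^\circ(x):=\{z\mid G_j(x,z,v)<0\ \forall j,\ \forall v\in V\}.$$

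**Definition 2.1** (MFCQ) holds if for all $x\in Q_n$ and $z\in Z(x)$ there is $h\in\mathbb R^m$ such that
$$\langle\nabla G_j(x,z,v),h\rangle<0\quad\text{whenever } v\in V \text{ and } G_j(x,z,v)=0.\tag{2.1}$$

For a polytope $V$, this follows from the vertex condition in [8, Definition 2.2], because an active $v$ is a convex combination of active vertices.

Fix an even integer $d_z\ge2$ bounding the degrees of the $G_j$ in $z$. For $\zeta=(\zeta_0,\zeta')\in\mathbb R\times\mathbb R^m$, define the polynomials
$$\widehat\psi(w,\zeta):=\zeta_0^{d_z}\psi(w,\zeta'/\zeta_0),\qquad \widehat G_j(x,\zeta,v):=\zeta_0^{d_z}G_j(x,\zeta'/\zeta_0,v).$$
Letting $j$, $u\in U$ and $v\in V$ vary, we obtain the compact families
$$\mathcal F_0:=\{F_j(\cdot,u)\}\cup\{G_j(\cdot,v)\}\subset\mathbb R[w],$$
$$\mathcal F_1(h):=\{\langle\Gamma,h\rangle\}\cup\{G_j(\cdot,v)+\langle\nabla G_j(\cdot,v),h\rangle\}\subset\mathbb R[w],$$
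$$\mathcal F_2:=\{\widehat\psi\}\cup\{\widehat G_j(\cdot,v)\}\subset\mathbb R[w,\zeta].$$
They define three continuous *residual functions*:
$$\Phi_0(w):=\max\Big\{0,\ \max_{g\in\mathcal F_0}g(w)\Big\},$$
$$\Phi_1(w):=\max\Big\{\Phi_0(w),\ -\min_{h\in Q_m}\max_{g\in\mathcal F_1(h)}g(w)\Big\},$$
$$\Phi_2(w):=\max\Big\{\Phi_0(w),\ -\min_{\zeta\in Q_{m+1}}\max_{g\in\mathcal F_2}g(w,\zeta)\Big\}.$$
Let $K_0,K_1,K_2$ be their zero sets in $Q_N$. These sets are compact.

**Proposition 2.2** *(i) One has $K\subset K_2\subset K_1$ and*
$$K_2=\{w\in K_0\mid\psi(w,z)\ge0\ \ \forall z\in Z^\circ(x)\}.\tag{2.2}$$

*(ii) If (MFCQ) holds, or if all the functions $G_j(x,\cdot,v)$ are strictly convex, then $K_2=K$.*

*(iii) If (MFCQ) holds and every $Z(x)$ is convex, then $K_1=K$.*

**Proof** We use two observations about a point $z\in Z(x)$.

(a) Suppose that $\max_{j,v}[G_j(x,z,v)+\langle\nabla G_j(x,z,v),h\rangle]=-\eta<0$. Taylor's formula gives a constant $C$, independent of $(j,v)$, such that
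$$G_j(x,z+\tau h,v)\le(1-\tau)G_j(x,z,v)-\tau\eta+C\tau^2,\qquad 0<\tau\le1.$$
Hence $z+\tau h\in Z^\circ(x)$ for all small $\tau>0$.

(b) If $h$ satisfies (2.1), then $\tau h$ satisfies the hypothesis of (a) for all small $\tau>0$. Indeed, the pairs $(j,v)$ with $\langle\nabla G_j,h\rangle\ge0$ form a compact set on which $G_j<0$, so $G_j+\tau\langle\nabla G_j,h\rangle<0$ there for small $\tau$. For the other pairs this inequality holds for every $\tau>0$.

(i) By continuity, if $\max_{g\in\mathcal F_2}g(w,\zeta)<0$ for some $\zeta\in Q_{m+1}$, then this holds for some $\zeta$ with $\zeta_0\ne0$. Every $z\in\mathbb R^m$ equals $\zeta'/\zeta_0$ for some $\zeta\in Q_{m+1}$, and $d_z$ is even. So the condition is equivalent to the existence of $z\in Z^\circ(x)$ with $\psi(w,z)<0$. This proves (2.2) and $K\subset K_2$. If $w\in K_0\setminus K_1$, then (a) provides $y+\tau h\in Z^\circ(x)$ with $\langle\Gamma(w),\tau h\rangle<0$, so $w\notin K_2$.

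(ii) Under (MFCQ), (a) and (b) show that $Z^\circ(x)$ is dense in $Z(x)$, and (2.2) gives $K_2=K$. Under strict convexity, the open segment between two distinct points of $Z(x)$ lies in $Z^\circ(x)$. Thus for $w\in K_2$, either $Z^\circ(x)$ is dense in $Z(x)$ or $Z(x)=\{y\}$. In both cases $w\in K$, since $\psi(w,y)=0$.

(iii) Let $w\in K_0\setminus K$, and take $z\in Z(x)$ with $\psi(w,z)<0$. Convexity of $Z(x)$ gives $\langle\nabla G_j(w,v),z-y\rangle\le0$ for all pairs active at $y$. Let $h_0$ satisfy (2.1) at $y$. For small $\epsilon>0$, the vector $h:=z-y+\epsilon h_0$ satisfies (2.1) at $y$ and $\langle\Gamma(w),h\rangle<0$. By (b), $\Phi_1(w)>0$. □

We next interpret $K_2$ when it differs from $K$. Fix $U$, $V$, the box and a degree bound of at least two. Let $\omega$ be the vector of all coefficients of $f,f_j,f_{i,j},g_j,g_{i,j},\Gamma$ up to that degree, and let $\mathrm{val}(\omega)\in\mathbb R\cup\{+\infty\}$ be the infimum of (REP). Its lower semicontinuous envelope is
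$$\underline{\mathrm{val}}(\omega):=\lim_{\epsilon\downarrow0}\ \inf_{\|\omega'-\omega\|\le\epsilon}\mathrm{val}(\omega').$$
We call the instance *stable* if $\underline{\mathrm{val}}(\omega)=\mathrm{val}(\omega)$.

**Proposition 2.3** *One has $\underline{\mathrm{val}}(\omega)=\inf_{K_2}f$. If $U$ and $V$ are semialgebraic, then every $\omega$ outside the zero set of some nonzero polynomial is stable.*

**Proof** Let $\omega^q\to\omega$, let $w^q$ be feasible for $\omega^q$, and pass to a subsequence with $w^q\to w$. Then $w\in K_0$ by continuity. Suppose that $z\in Z^\circ(x)$ and $\psi(w,z)<0$. Since $V$ is compact, these strict inequalities persist for $(\omega^q,w^q)$ with $q$ large, which contradicts feasibility. So $w\in K_2$, and $\underline{\mathrm{val}}(\omega)\ge\inf_{K_2}f$.

Conversely, let $(\bar x,\bar y)\in K_2$, and replace each $g_j(x,z)$ by $g_j(x,z)+\epsilon\|z-\bar y\|_2^2$ with $\epsilon>0$. The new lower-level set at $\bar x$ contains $\bar y$ and is contained in $\{\bar y\}\cup Z^\circ(\bar x)$. By (2.2), $(\bar x,\bar y)$ is feasible for the perturbed problem. Letting $\epsilon\downarrow0$ gives $\underline{\mathrm{val}}(\omega)\le f(\bar x,\bar y)$.

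If $U,V$ are semialgebraic, the Tarski–Seidenberg theorem shows that $\mathrm{val}$ is semialgebraic on the semialgebraic set where it is finite. By cell decomposition [9, Chapter 3], the coefficient space splits into finitely many semialgebraic cells, on each of which $\mathrm{val}$ is continuous or identically $+\infty$. Points of open cells are stable, and the other cells lie in a proper algebraic set. □

Our certificates are built from the following univariate families.

**Definition 2.4** Let $E\subset\mathbb R[\xi]$ be a finite set of polynomials nonnegative on $[-1,1]$, and let $\nu$ be a probability measure on $[-1,1]$. The pair $(E,\nu)$ has *resolution* $\rho>0$ if there are finitely many nodes $c_i\in[-1,1]$ and polynomials $e_i,b_i\in\operatorname{cone}E$, with $\int e_i\,d\nu>0$, such that
$$\sum_ie_i=1,\qquad 1-\sum_ib_i\in\operatorname{cone}E,\qquad \rho b_i\pm(\xi-c_i)e_i\in\operatorname{cone}E,\qquad \int b_i\,d\nu\le\int e_i\,d\nu.\tag{2.3}$$

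This property is preserved when $E$ or $\rho$ is enlarged. It implies $\sum_i|\xi-c_i|e_i(\xi)\le\rho$ on $[-1,1]$, so every point of $[-1,1]$ is within $\rho$ of a node.

**Lemma 2.5** *There are two sequences $(E_k)_{k\ge1}$ of sets of at most $12k$ polynomials of degree at most $2k$, with $\operatorname{cone}E_k\subset\operatorname{cone}E_{k+1}$, such that $(E_k,\nu)$ has resolution $\rho_k$:*

- *(B) the products $(1+\xi)^j(1-\xi)^{2k-j}$, $0\le j\le 2k$, with $\nu$ uniform and $\rho_k=2/\sqrt k$;*
- *(FK) a family built from Fejér–Korovkin kernels, with $\nu$ the arcsine measure and $\rho_k=\pi/k$.*

**Proof** (B) Let $B_{k,i}:=2^{-k}\binom ki(1+\xi)^i(1-\xi)^{k-i}$ and $c_i:=2i/k-1$. Then $\sum_jB_{k,j}=1$ and $\sum_jc_jB_{k,j}=\xi$. Put
$$e_i:=B_{k,i},\qquad b_i:=\rho_k^{-1}\sum_j|c_j-c_i|B_{k,i}B_{k,j}.$$
The nesting and the first and third conditions in (2.3) follow from the two identities.

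The coefficient of $B_{2k,\gamma}$ in $\sum_ib_i$ is $\frac4{k\rho_k}\mathbb E|X-\gamma/2|$, where $\mathbb P(X=i)=\binom ki\binom k{\gamma-i}/\binom{2k}\gamma$. This hypergeometric variable has mean $\gamma/2$ and variance $\frac{\gamma(2k-\gamma)}{4(2k-1)}\le\frac k4$. So the coefficient is at most $1$, which gives the second condition.

Finally, $\int b_i\,d\nu\big/\int e_i\,d\nu=\frac2{\rho_k}\mathbb E\big|\frac{Y-i}k\big|$, where $Y$ is binomial with $k$ trials and a success probability of law $\mathrm{Beta}(i+1,k-i+1)$. Adding the binomial variance, the beta variance and the squared bias gives
$$\mathbb E\Big(\frac{Y-i}k\Big)^2\le\frac1{4k}+\frac1{4(k+3)}+\frac1{(k+2)^2}\le\frac1k,$$
which proves the fourth condition.

(FK) For an integer $q\ge2$, put $\gamma_\ell:=\sqrt{2/q}\,\sin(\ell\pi/q)$ and $\rho:=\sqrt{2-2\cos(\pi/q)}\le\pi/q$. Define
$$T(\theta):=\Big|\sum_{\ell=1}^{q-1}\gamma_\ell\,\mathrm e^{\mathrm i\ell\theta}\Big|^2,\qquad R(\theta):=T(\theta)\Big(\frac12+\frac{1-\cos\theta}{\rho^2}\Big).$$
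These are even nonnegative trigonometric polynomials of degrees $q-2$ and $q-1$. Both have mean $1$, because $\sum\gamma_\ell^2=1$ and $\sum\gamma_\ell\gamma_{\ell+1}=\cos(\pi/q)$. For $0\le i<q$, let $\theta_i:=2\pi i/q$ and $c_i:=\cos\theta_i$, and define polynomials by
$$e_i(\cos\theta):=\frac{T(\theta-\theta_i)+T(\theta+\theta_i)}{2q},\qquad b_i(\cos\theta):=\frac{R(\theta-\theta_i)+R(\theta+\theta_i)}{2q}.$$
The mean of a trigonometric polynomial of degree less than $q$ equals its average over any $q$ equally spaced points. Hence $\sum_ie_i=\sum_ib_i=1$. Also $\int e_i\,d\nu=\int b_i\,d\nu=1/q$. Since
$$|\cos\theta-c_i|\le\sqrt{2-2\cos(\theta\mp\theta_i)}\le\rho\Big(\frac12+\frac{1-\cos(\theta\mp\theta_i)}{\rho^2}\Big),$$
the $3q$ polynomials $e_i$ and $\rho b_i\pm(\xi-c_i)e_i$ are nonnegative on $[-1,1]$. They form a set of resolution $\rho$. Let $E_k$ be the union of these sets over the powers of two $q$ with $2\le q\le2k$. These $q$ sum to less than $4k$, and the largest exceeds $k$. □

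From now on we fix one of the two sequences and an integer $D\ge1$. For $\xi\in\mathbb R^M$, let $\Pi_k[\xi]$ be the finite set of products
$$(1\pm\xi^\alpha)\,p_1(\xi_1)\cdots p_M(\xi_M),\qquad |\alpha|<D,\quad p_1,\dots,p_M\in E_k,$$
and put $\mathcal P_k[\xi]:=\operatorname{cone}\Pi_k[\xi]$. These polyhedral cones increase with $k$, and their elements are nonnegative on $Q_M$. For a multi-index $i=(i_1,\dots,i_M)$, put
$$c_i:=(c_{i_1},\dots,c_{i_M}),\qquad e_i:=\prod_\ell e_{i_\ell}(\xi_\ell),\qquad b_i:=\sum_\ell b_{i_\ell}(\xi_\ell)\prod_{\ell'\ne\ell}e_{i_{\ell'}}(\xi_{\ell'}).$$
Then $e_i,b_i\in\mathcal P_k[\xi]$, and (2.3) gives
$$\sum_ie_i=1,\qquad M-\sum_ib_i\in\mathcal P_k[\xi].\tag{2.4}$$

The next lemma majorizes a whole family near a node, with a certificate that is affine in the member of the family. This is what makes enumeration of scenarios unnecessary.

**Lemma 2.6** *Let $\mathcal F\subset\mathbb R[\xi]$ be a bounded family of polynomials of degree at most $D$. Let $\kappa\ge\|\mathcal F\|$ and $\eta\ge\sup_{g\in\mathcal F}g(c_i)$. Then there are affine functions $a_p$, $p\in\Pi_k[\xi]$, nonnegative on $\mathcal F$, such that*
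$$\eta e_i+\kappa D\rho_kb_i-e_ig=\sum_{p\in\Pi_k[\xi]}a_p(g)\,p\qquad\text{for every } g \text{ of degree at most } D.$$

**Proof** We first show that
$$W_\alpha^\pm:=D\rho_kb_i\pm(\xi^\alpha-c_i^\alpha)e_i\in\mathcal P_k[\xi]\qquad\text{for }|\alpha|\le D.\tag{2.5}$$
By telescoping, $\xi^\alpha-c_i^\alpha$ is a sum of $|\alpha|$ terms $\gamma\xi^\beta(\xi_\ell-c_{i_\ell})$ with $|\gamma|\le1$ and $|\beta|<D$. For one such term put
$$A:=\rho_kb_{i_\ell}(\xi_\ell)\prod_{\ell'\ne\ell}e_{i_{\ell'}}(\xi_{\ell'}),\qquad B:=(\xi_\ell-c_{i_\ell})e_i.$$
By (2.3), $A\pm B$ is a product of elements of $\operatorname{cone}E_k$, one in each variable. Therefore
$$2(A\pm\xi^\beta B)=(1+\xi^\beta)(A\pm B)+(1-\xi^\beta)(A\mp B)\in\mathcal P_k[\xi].$$
Since $|\gamma|\le1$ and $\rho_kb_i-A\in\mathcal P_k[\xi]$, we get $\rho_kb_i\pm\gamma\xi^\beta B\in\mathcal P_k[\xi]$. Summing over the terms and adding $(D-|\alpha|)\rho_kb_i$ proves (2.5).

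With $\kappa_\alpha:=\sup_{g\in\mathcal F}|g_\alpha|$, the polynomial in the statement equals
$$(\eta-g(c_i))e_i+\Big(\kappa-\sum_\alpha\kappa_\alpha\Big)D\rho_kb_i+\sum_\alpha\Big(\frac{\kappa_\alpha-g_\alpha}2W_\alpha^++\frac{\kappa_\alpha+g_\alpha}2W_\alpha^-\Big).$$
Each scalar coefficient here is affine in $g$ and nonnegative on $\mathcal F$. It remains to insert fixed nonnegative expansions of $e_i$, $b_i$ and $W_\alpha^\pm$ in the elements of $\Pi_k[\xi]$. □

## 3 Bounded degree hierarchy relaxations

Throughout this section we assume $K\ne\emptyset$. Let $D$ bound the degrees of $f$ and of all members of $\mathcal F_0$, $\mathcal F_1(h)$ and $\mathcal F_2$. Let $\kappa>0$ bound $\|\mathcal F_0\|$, $\|\mathcal F_2\|$ and $\|\mathcal F_1(h)\|$ for all $h\in Q_m$. Constants that are valid for boxes containing $U$ and $V$ are valid for $U$ and $V$. The constant $\kappa$ enters only the analysis.

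Put $U^+:=\operatorname{cone}(\{1\}\times U)$ and $V^+:=\operatorname{cone}(\{1\}\times V)$. For $\hat u=(u_0,u)$, write $F_j[\hat u]:=u_0f_j+\sum_iu_if_{i,j}\in\mathbb R[w]$, and define $G_j[\hat v]\in\mathbb R[w]$ in the same way. The robust inequality constraints are represented by the cone
$$\mathcal Q_k:=\mathcal P_k[w]+\Big\{-\sum_{p\in\Pi_k[w]}p\,\Big(\sum_{j=1}^{s_1}F_j[\hat u^{p,j}]+\sum_{j=1}^{s_2}G_j[\hat v^{p,j}]\Big)\ \Big|\ \hat u^{p,j}\in U^+,\ \hat v^{p,j}\in V^+\Big\},$$
whose elements are nonnegative on $K_0$. For the equilibrium constraint we use
$$\mathcal P_k^V[\xi]:=\Big\{\sum_{p\in\Pi_k[\xi]}a_p(v)\,p(\xi)\ \Big|\ a_p\text{ affine and nonnegative on }V\Big\}\subset\mathbb R[\xi,v].$$
Finally, fix an even $d$ and let $\mathbf C$ be any one of $\{0\}$, $\mathbf{DSOS}_d$, $\mathbf{SDSOS}_d$ and $\mathbf{SOS}_d$.

### 3.1 Relaxations with convexity and regularity

Let $\mathcal E_k^1$ be the convex cone of all $\varphi\in\mathbb R[w]$ for which there are $\sigma\in\mathcal P_k[w]$ and a vector field $P\in(\operatorname{span}\mathcal P_k[w])^m$ with
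$$\varphi-\langle\Gamma,P\rangle\in\mathcal P_k[w],\qquad \varphi-\sigma G_j-\langle\nabla G_j,P\rangle\in\mathcal P_k^V[w],\quad j=1,\dots,s_2.\tag{3.1}$$

**Bounded degree relaxation problems in the original variables.** For $k\ge1$, consider
$$\sup\{t\in\mathbb R\mid f-t\in\mathcal Q_k+\mathcal E_k^1+\mathbf C\}.\tag{R1$_k$}$$
We put $\delta_k:=\kappa DN\rho_k$ and $\varepsilon_k:=\|f\|DN\rho_k$. With the family (FK), both are $O(1/k)$.

**Theorem 3.2** (Convergence in the original variables) *Let $U,V$ be compact, let every $Z(x)$ be convex, and let (MFCQ) hold. Then (REP) has a solution, and the following hold for each choice of $\mathbf C$.*

*(i) The values $\mathrm{val}(\mathrm{R1}_k)$ are nondecreasing in $k$ and converge to $\mathrm{val(REP)}$.*

*(ii) For all $k\ge1$ and $\Lambda\ge0$,*
$$\mathrm{val}(\mathrm{R1}_k)\ge\min_{Q_N}(f+\Lambda\Phi_1)-\Lambda\delta_k-\varepsilon_k.\tag{3.2}$$

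*(iii) Suppose that $c\ge0$ and $\vartheta\in(0,1]$ satisfy*
$$f\ge\mathrm{val(REP)}-c\,\Phi_1^\vartheta\quad\text{on }Q_N.\tag{3.3}$$
*Then $\mathrm{val(REP)}-\mathrm{val}(\mathrm{R1}_k)\le c\,\delta_k^\vartheta+\varepsilon_k$. Such $c,\vartheta$ exist whenever $U,V$ are semialgebraic.*

*(iv) Let $\mathcal L_k$ be linear functionals, nonnegative on $\mathcal Q_k+\mathcal E_k^1$, with $\mathcal L_k(1)=1$ and $\limsup_k\mathcal L_k(f)\le\mathrm{val(REP)}$. The masses $\mathcal L_k(e_i)$ at the nodes $c_i$ define probability measures $\mu_k$ whose weak cluster points are supported on the solution set. If the solution $\bar w$ is unique, then $(\mathcal L_k(w_1),\dots,\mathcal L_k(w_N))\to\bar w$.*

**Proof** By Proposition 2.2, $K=K_1$ is compact, so a solution exists. The cones $\mathcal C_k:=\mathcal Q_k+\mathcal E_k^1$ increase with $k$, which gives monotonicity.

We first check that the values are lower bounds. Let $(\varphi,\sigma,P)$ satisfy (3.1), and suppose that $\varphi(w)<0$ at some $w\in K_1$. Choose $\tau>0$ with $h:=\tau P(w)\in Q_m$ and $\tau\sigma(w)\le1$. Then $\langle\Gamma(w),h\rangle\le\tau\varphi(w)$ and, for all $j$ and $v\in V$,
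$$G_j(w,v)+\langle\nabla G_j(w,v),h\rangle\le(1-\tau\sigma(w))G_j(w,v)+\tau\varphi(w)\le\tau\varphi(w).$$
Thus $\Phi_1(w)>0$, a contradiction. Every element of $\mathcal C_k+\mathbf C$ is therefore nonnegative on $K$, and $\mathrm{val}(\mathrm{R1}_k)\le\mathrm{val(REP)}$.

Next we claim that, for every node $c_i\in Q_N$,
$$\chi_i:=\kappa D\rho_kb_i-\Phi_1(c_i)e_i\in\mathcal C_k.$$
By the definition of $\Phi_1$, one of three cases occurs.

1. $\Phi_1(c_i)=0$. Then $\chi_i\in\mathcal P_k[w]$.
2. $\Phi_1(c_i)=g(c_i)$ for some $g\in\mathcal F_0$. Lemma 2.6 for the family $\{-g\}$ gives $\chi_i+e_ig\in\mathcal P_k[w]$. Since $-e_ig\in\mathcal Q_k$, we obtain $\chi_i\in\mathcal Q_k$.
3. There is $h\in Q_m$ with $g(c_i)\le-\Phi_1(c_i)$ for all $g\in\mathcal F_1(h)$. Apply Lemma 2.6 to $\mathcal F_1(h)$ with $\eta=-\Phi_1(c_i)$. The functions $v\mapsto a_p\big(G_j(\cdot,v)+\langle\nabla G_j(\cdot,v),h\rangle\big)$ are affine and nonnegative on $V$. Hence (3.1) holds with $\varphi=\chi_i$, $\sigma=e_i$ and $P=e_ih$, so $\chi_i\in\mathcal E_k^1$.

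Summing over $i$ and using (2.4), we get
$$\delta_k-\sum_i\Phi_1(c_i)e_i\in\mathcal C_k.\tag{3.4}$$
Likewise, for any $g\in\mathbb R[w]$ of degree at most $D$, Lemma 2.6 for $\{\mp g\}$ and (2.4) give
$$\|g\|DN\rho_k\pm\Big(g-\sum_ig(c_i)e_i\Big)\in\mathcal P_k[w].\tag{3.5}$$
Let $m_\Lambda:=\min_{Q_N}(f+\Lambda\Phi_1)$. Then
$$\begin{aligned}f-m_\Lambda+\Lambda\delta_k+\varepsilon_k={}&\Big(\varepsilon_k+f-\sum_if(c_i)e_i\Big)+\Lambda\Big(\delta_k-\sum_i\Phi_1(c_i)e_i\Big)\\&+\sum_i\big(f(c_i)+\Lambda\Phi_1(c_i)-m_\Lambda\big)e_i.\end{aligned}$$
All three terms lie in $\mathcal C_k$, which proves (ii).

As $\Lambda\to\infty$, every cluster point of minimizers of $f+\Lambda\Phi_1$ on $Q_N$ lies in $K_1$, so $m_\Lambda\uparrow\min_{K_1}f$. Letting first $k\to\infty$ and then $\Lambda\to\infty$ in (3.2) proves (i).

For (iii), take $\Lambda:=c\vartheta\delta_k^{\vartheta-1}$. Concavity gives $c\,\Phi_1^\vartheta\le c\,\delta_k^\vartheta+\Lambda(\Phi_1-\delta_k)$. By (3.3), $m_\Lambda-\Lambda\delta_k\ge\mathrm{val(REP)}-c\,\delta_k^\vartheta$, and (3.2) applies. If $U,V$ are semialgebraic, then $\Phi_1$ and $\max\{0,\mathrm{val(REP)}-f\}$ are continuous semialgebraic functions on $Q_N$, and the second vanishes wherever the first does. The Łojasiewicz inequality [6, Corollary 2.6.7] bounds a positive integer power of the second by a multiple of the first. This is (3.3).

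For (iv), $\mu_k$ is a probability measure by (2.4). From (3.4) and (3.5),
$$\int\Phi_1\,d\mu_k\le\delta_k,\qquad \int f\,d\mu_k\le\mathcal L_k(f)+\varepsilon_k.$$
A weak cluster point $\mu$ is thus supported on $K$ and satisfies $\int f\,d\mu\le\min_Kf$. It is therefore supported on the solution set. If that set is $\{\bar w\}$, then $\mu_k$ converges weakly to the point mass at $\bar w$. Applying (3.5) to the coordinate functions finishes the proof. □

**Remark 3.3** (i) Evaluation at a solution of (REP) is feasible for the conic dual of (R1$_k$). So part (iv) applies to any dual solutions whose suboptimality tends to zero.

(ii) In the setting of [8, Theorem 3.2], with $K$ scaled into $Q_N$, let $X$ be the lifted set of [8, Proposition 2.3]. It consists of the pairs $(w,\lambda)$ in which $w$ satisfies the robust inequalities and
$$\lambda\ge0,\qquad\|\lambda\|_2^2=1,\qquad\lambda_0\Gamma(w)+\sum_{j,\bar v}\lambda_{j,\bar v}\nabla G_j(w,\bar v)=0,\qquad\lambda_{j,\bar v}G_j(w,\bar v)=0,$$
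where $\bar v$ runs over the vertices of $V$. It projects onto $K$. Let $L\ge1$ be such that, on the cube, $\operatorname{dist}(\cdot,X)^L$ is at most a constant times the largest violation of these constraints. Then (3.3) holds with $\vartheta=1/L$.

Indeed, for $w\in Q_N$, the minimax theorem gives $\lambda$ in the unit simplex with
$$\Big\|\lambda_0\Gamma(w)+\sum\lambda_{j,\bar v}\nabla G_j(w,\bar v)\Big\|_1-\sum\lambda_{j,\bar v}G_j(w,\bar v)\le\Phi_1(w).$$
Since $G_j(w,\bar v)\le\Phi_1(w)$, both the norm and each $|\lambda_{j,\bar v}G_j(w,\bar v)|$ are at most $2\Phi_1(w)$. Normalizing $\lambda$ multiplies these bounds by at most $\sqrt{r_1s_2+1}$. Thus $\operatorname{dist}(w,K)=O(\Phi_1(w)^{1/L})$, and (3.3) follows because $f$ is Lipschitz on $Q_N$.

With (FK), the error is therefore $O(k^{-1/L})$ for certificates of degree $O(k)$. The bound from [11] for linear programming certificates on $X$ is $O(k^{-1/(2L)})$.

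### 3.2 Relaxations without convexity or regularity

First-order conditions no longer describe $K$, so we test the variational inequality at all lower-level points. Consider $\varphi\in\mathbb R[w,\zeta]$ for which there is $\sigma\in\mathcal P_k[w,\zeta]$ with
$$\varphi-\sigma\widehat\psi\in\mathcal P_k[w,\zeta],\qquad \varphi-\sigma\widehat G_j\in\mathcal P_k^V[w,\zeta],\quad j=1,\dots,s_2.\tag{3.6}$$
Let $\mathcal E_k^2$ be the convex cone of the integrals $\int\varphi(w,\zeta)\,d\nu^{m+1}(\zeta)$ of all such $\varphi$, where $\nu^{m+1}$ is the product measure on $Q_{m+1}$.

**Bounded degree relaxation problems with test variables.** For $k\ge1$, consider
$$\sup\{t\in\mathbb R\mid f-t\in\mathcal Q_k+\mathcal E_k^2+\mathbf C\}.\tag{R2$_k$}$$
We put $\delta_k':=\kappa D(N+m+2)\rho_k$, and write $\underline{\mathrm{val}}$ for the envelope at the given instance.

**Theorem 3.4** (Exact limit of relaxations) *Let $U,V$ be compact. The following hold for each choice of $\mathbf C$.*

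*(i) The values $\mathrm{val}(\mathrm{R2}_k)$ are nondecreasing in $k$, and*
$$\lim_{k\to\infty}\mathrm{val}(\mathrm{R2}_k)=\min_{K_2}f=\underline{\mathrm{val}}\le\mathrm{val(REP)}.$$
*Hence they converge to $\mathrm{val(REP)}$ if and only if the instance is stable.*

*(ii) If (MFCQ) holds, or if all $G_j(x,\cdot,v)$ are strictly convex, then the instance is stable and has a solution. If $U,V$ are semialgebraic, then all instances outside a proper algebraic set are stable.*

*(iii) Assertions (ii)–(iv) of Theorem 3.2 hold for (R2$_k$), without convexity or (MFCQ), after replacing $\mathcal E_k^1,\Phi_1,\delta_k,\mathrm{val(REP)}$ by $\mathcal E_k^2,\Phi_2,\delta_k',\underline{\mathrm{val}}$, and the solution set by the set of minimizers of $f$ on $K_2$. In particular, if $f\ge\underline{\mathrm{val}}-c\,\Phi_2^\vartheta$ on $Q_N$ with $c\ge0$ and $\vartheta\in(0,1]$, then*
$$\underline{\mathrm{val}}-\mathrm{val}(\mathrm{R2}_k)\le c\,(\delta_k')^\vartheta+\varepsilon_k.$$

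**Proof** The cones $\mathcal C_k:=\mathcal Q_k+\mathcal E_k^2$ increase with $k$. By (3.6),
$$\varphi(w,\zeta)\ge\sigma(w,\zeta)\max_{g\in\mathcal F_2}g(w,\zeta)\qquad\text{on }Q_N\times Q_{m+1}.\tag{3.7}$$
The right-hand side is nonnegative for $w\in K_2$. Hence $\mathrm{val}(\mathrm{R2}_k)\le\min_{K_2}f$.

We claim that, for every node $c_i\in Q_N$,
$$\chi_i:=\kappa D\rho_k\big(b_i+(m+2)e_i\big)-\Phi_2(c_i)e_i\in\mathcal C_k.$$
If $\Phi_2(c_i)=\Phi_0(c_i)$, this follows as in cases 1 and 2 of the previous proof. Otherwise there is $\zeta^*\in Q_{m+1}$ with $g(c_i,\zeta^*)\le-\Phi_2(c_i)$ for all $g\in\mathcal F_2$. Choose a node $c_{i'}\in Q_{m+1}$ with $\|c_{i'}-\zeta^*\|_\infty\le\rho_k$. Each $g\in\mathcal F_2$ is $\kappa D$-Lipschitz on the cube in the maximum norm, so
$$g(c_i,c_{i'})\le\eta:=-\Phi_2(c_i)+\kappa D\rho_k\qquad\text{for all }g\in\mathcal F_2.$$
The polynomials attached to the multi-index $(i,i')$ are
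$$e:=e_i(w)e_{i'}(\zeta),\qquad b:=b_i(w)e_{i'}(\zeta)+e_i(w)b_{i'}(\zeta).$$
Put $a:=\int e_{i'}\,d\nu^{m+1}>0$ and $\beta:=a^{-1}\int b_{i'}\,d\nu^{m+1}$. By (2.3), $\beta\le m+1$. Lemma 2.6 for $\mathcal F_2$ shows that (3.6) holds with $\sigma=e/a$ and $\varphi=(\eta e+\kappa D\rho_kb)/a$. Moreover,
$$\chi_i=\int\varphi\,d\nu^{m+1}+\kappa D\rho_k(m+1-\beta)e_i,$$
which proves the claim. Summing over $i$ and using (2.4) gives
$$\delta_k'-\sum_i\Phi_2(c_i)e_i\in\mathcal C_k.\tag{3.8}$$

After (3.4), the proof of Theorem 3.2 uses only that inclusion, the inclusion $\mathcal P_k[w]\subset\mathcal C_k$, and the facts that the residual is nonnegative, continuous, and semialgebraic when $U,V$ are. It therefore applies with (3.8), $\Phi_2$ and the zero set $K_2$. This gives $\lim_k\mathrm{val}(\mathrm{R2}_k)=\min_{K_2}f$. Proposition 2.3 identifies the limit with $\underline{\mathrm{val}}$, and (i) and (iii) follow. Part (ii) follows from Propositions 2.2(ii) and 2.3 and the compactness of $K_2$. □

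The next example shows that Theorem 3.4 covers problems on which the relaxations of [8] do not converge to the optimal value.

**Example 3.5** (Dropping convexity or MFCQ) Let $m=1$, with no variable $x$ and no uncertainty.

(a) Take $Z=\{z\mid\frac14-z^2\le0,\ z-1\le0,\ -z-1\le0\}$, $\Gamma=1$ and $f=-y$. Then (MFCQ) holds, $Z$ is not convex, $K=\{-1\}$ and $\mathrm{val(REP)}=1$. The point $y=\frac12$ with $\lambda=(1,1,0,0)/\sqrt2$ belongs to the lifted set $X$ of Remark 3.3.

(b) Take $Z=\{z\mid-z^3\le0,\ z-1\le0\}=[0,1]$, $\Gamma=-1$ and $f=y$. Then $Z$ is convex, (MFCQ) fails, $K=\{1\}$ and $\mathrm{val(REP)}=1$. The point $y=0$ with $\lambda=(0,1,0)$ belongs to $X$.

Both lifted points lie in the ball used for scaling in [8, (3.1)], so all certificates of [8, Section 3.1] are nonnegative at them. Those relaxations thus have values at most $-\frac12$ in (a) and at most $0$ in (b), for all $k$ and $d$. In both cases $Z^\circ$ is dense in $Z$, so $K_2=K$ and $\mathrm{val}(\mathrm{R2}_k)\to1$.

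We now show that the rate in Theorem 3.4 cannot be improved.

**Example 3.6** (Sharpness of the rate) Let $L\ge1$ be an integer, $n=m=2$, $d_z=2$, $V=[-1,1]$, and
$$f=-x_2,\qquad F_1=x_2^L-y_2,\qquad G_1(x,z,v)=v(z_1-x_1)-z_2,\qquad\Gamma=(0,1).$$
Here $Z(x)=\{z\mid z_2\ge|z_1-x_1|\}$ is convex and (MFCQ) holds. The only equilibrium is $y=(x_1,0)$, so $\mathrm{val(REP)}=\underline{\mathrm{val}}=0$. We prove that, with (FK),
$$\tfrac12(32k+8D)^{-1/L}\le\mathrm{val(REP)}-\mathrm{val}(\mathrm{R2}_k)\le(3\delta_k')^{1/L}+\varepsilon_k=O(k^{-1/L}).\tag{3.9}$$

The choice $\zeta=(1,x_1,y_2/2)$ gives $\Phi_2\ge y_2/2$. Hence $x_2^L\le\Phi_2+y_2\le3\Phi_2$, and $f\ge-(3\Phi_2)^{1/L}$ on $Q_4$. Theorem 3.4(iii) yields the upper bound.

For the lower bound, put $J:=16k+4D$ and $\epsilon:=1/(2J)$. The curve $w(\theta)$ given by
$$x_1=y_1=\cos\theta,\qquad x_2=\epsilon^{1/L}\sin^2\theta,\qquad y_2=\epsilon\sin^2\theta$$
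lies in $K_0$. Let $\varphi$ satisfy (3.6), and fix $\zeta\in Q_{m+1}$. The degree of $\varphi$ in $w$ is less than $8k+2D$, so $\varphi(w(\theta),\zeta)$ is a trigonometric polynomial of degree less than $J$. By (3.7), it can be negative only if $\zeta_0\ne0$ and $z:=\zeta'/\zeta_0$ satisfies
$$|z_1-\cos\theta|<z_2<\epsilon\sin^2\theta.\tag{3.10}$$

The set of $\theta\in[0,2\pi)$ satisfying (3.10) has measure at most $8\epsilon$. To see this, note that $1-|\cos\theta|\ge\frac12\sin^2\theta$. If $|z_1|>1$, the set is therefore empty. If $|z_1|\le1$, then on $(0,\pi)$
$$\frac{d}{d\theta}\,\frac{\cos\theta-z_1}{\sin\theta}=-\frac{1-z_1\cos\theta}{\sin^2\theta}\le-\frac12.$$
Condition (3.10) forces the differentiated quotient into $(-\epsilon,\epsilon)$, which happens on a set of measure at most $4\epsilon$. The interval $(\pi,2\pi)$ is symmetric.

Since $8\epsilon J<2\pi$, some translate of the $J$ equally spaced points on the circle avoids this set. The mean of $\varphi(w(\cdot),\zeta)$ equals its average over those points, so it is nonnegative. Integrating in $\zeta$, we see that every element of $\mathcal Q_k+\mathcal E_k^2+\mathbf C$ has nonnegative mean along the curve. Every feasible $t$ is thus at most the mean of $f$, which is $-\frac12\epsilon^{1/L}$. This proves (3.9).

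The lower bound used only nonnegativity and degrees. It remains valid for every $d$ and every $\nu$, even if $\mathcal P_k$ is enlarged to all polynomials with the same degree bounds that are nonnegative on the cube.

**Remark 3.7** (i) A lower semicontinuous function of $\omega$ that never exceeds $\mathrm{val}$ never exceeds $\underline{\mathrm{val}}$. Thus no sequence of valid lower bounds that are continuous on the coefficient space has a larger limit than (R2$_k$) at any instance.

(ii) The proof of Theorem 3.4 uses only that $\psi$ is a polynomial with $\psi(w,y)=0$ whose degree in $z$ is at most $d_z$. Taking $\psi=H(x,z)-H(x,y)$, with the coefficients of $H$ in place of those of $\Gamma$, gives the same theorem for robust bilevel programs with a polynomial lower-level objective $H$.

## 4 Applications to polyhedral and ellipsoidal uncertainty

The sets $U,V$ enter the relaxations only through $U^+$, $V^+$ and the cone of affine functions nonnegative on $V$. Their vertices are never needed.

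**Polyhedral uncertainty.** Suppose that
$$\operatorname{conv}U=\{u\mid\exists u':Au+A'u'\le\bar a\},\qquad\operatorname{conv}V=\{v\mid\exists v':Bv+B'v'\le\bar b\},$$
with $S$ variables and inequalities in total.

**Proposition 4.1** *Fix $n,m,D,d$, and let $\mathbf C$ be $\{0\}$ or $\mathbf{DSOS}_d$. Then (R1$_k$) is a linear program with $O((s_1+s_2)S\,k^{n+m})$ variables and constraints, and (R2$_k$) is a linear program with $O((s_1+s_2)S\,k^{n+2m+1})$ variables and constraints. The other two choices of $\mathbf C$ add second-order cone or semidefinite constraints whose size depends only on $n+m$ and $d$.*

**Proof** Since $\operatorname{conv}U$ is nonempty and bounded,
$$U^+=\{(u_0,u)\mid u_0\ge0,\ \exists u':Au+A'u'\le u_0\bar a\},$$
and similarly for $V^+$. By linear programming duality, $\alpha+\langle\beta,v\rangle\ge0$ on $V$ if and only if there is $\mu\ge0$ with
$$B^T\mu=-\beta,\qquad B'^T\mu=0,\qquad\langle\bar b,\mu\rangle\le\alpha.$$
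Each of the three cones thus has a linear description of size $O(S)$.

Let $M=n+m$ for (R1$_k$) and $M=n+2m+1$ for (R2$_k$). The set $\Pi_k$ in $M$ variables has at most $2\binom{M+D-1}{M}(12k)^M$ elements, and each requires $O(s_1+s_2)$ cone memberships. The remaining constraints are $O(s_2)$ polynomial identities. They are linear in the unknowns, affine in $v$, and of degree $O(k)$ in each other variable. Each gives $O((1+r)k^M)$ linear equations, and $r\le S$. The descriptions of $\mathbf C$ are those of [1]. □

For example, the regular polygon with $2^q$ vertices has an extended formulation of size $O(q)$ [4]. With this $V$, our relaxations grow linearly in $q$, whereas those of [8] use polynomials in $n+m+2^qs_2+1$ variables.

**Ellipsoidal uncertainty.** If $U$ and $V$ are Euclidean unit balls, all three cones are Lorentz cones. For $\mathbf C=\{0\}$, $\mathbf{DSOS}_d$ or $\mathbf{SDSOS}_d$, both hierarchies then consist of second-order cone programs. General ellipsoids reduce to this case by an affine change of $u$ and $v$. These sets are semialgebraic, so the algebraic rates of Section 3 and the generic convergence in Theorem 3.4 apply.

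## 5 Conclusions and outlook

Under convexity and MFCQ, bounded degree relaxations of (REP) require neither polytope uncertainty, nor a generation hypothesis, nor multiplier variables. Without convexity and MFCQ, the hierarchy (R2$_k$) converges to the optimal value exactly on the stable instances. Products of $1\pm\xi_\ell$ of Krivine type [15] already suffice for convergence, and Fejér–Korovkin kernels double the exponent in our error bounds.

The relaxations remain exponential in $n+m$, and we make no claim about their numerical performance. Example 3.6 concerns (R2$_k$) only, and we do not know whether the exponent for (R1$_k$) is optimal. Finite convergence and the use of sparsity are not addressed here.
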